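# Bandit Learning with Herding Feedback and Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Ho proved that sublinear regret is impossible under *beta-herding*, a model in which a user's own experience counts for $m$ reviews against the $n$ reviews already posted. We determine how much of this impossibility survives when there are many arms. The $K$ arm qualities are drawn independently from a prior, and regret over $T$ rounds is averaged over the draw. Suppose the prior has maximum $\theta^*<1$ and mass asymptotic to $c\epsilon^\beta$ within $\epsilon$ of it. We show that, as $K,T\to\infty$, the optimal regret is

$$(1+o(1))\,\beta T\max\Big\{\frac{1-\theta^*}{\ln K},\ \frac{1-\theta^*}{\ln T},\ \frac1{m\ln T}\Big\}.$$

The lower bound holds for learners who know the prior and $m$. It is attained by an algorithm that knows neither and never hides a review. For unlimited arms of two qualities in $(0,1)$, we find the exact polynomial exponent of the regret. We then let the weight of a user's own experience decay as $n^{-\gamma}$. With unlimited arms and a prior as in the display, the optimal regret has order $T/(\ln T)^{3/2}$ at $\gamma=1/2$, order $T/\ln T$ for all $1/2<\gamma\le1$, and order $T$ for $\gamma>1$.

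## 1 Introduction

A bandit learner repeatedly chooses among arms of unknown quality and tries to earn nearly as much as the best arm would. On a content platform the arms are posts or videos, and the platform never sees how much a user enjoyed one. It sees a vote, and votes are influenced by the votes already on display.

Tang and Ho [12] introduced a bandit model of this situation. They obtained sublinear regret, under regularity conditions, when users react only to the average rating. For their beta-herding model, in which social influence grows with the number of reviews, they obtained an impossibility theorem. The entire review sequence of an arm has bounded Fisher information, so its quality cannot be estimated consistently and regret cannot be sublinear. Their remedy is to hide the history from some users.

That theorem concerns a fixed set of arms, whereas content platforms have very large catalogs. A platform with a large catalog can do without an estimate of any given item, provided it finds one item whose reviews are convincing. We therefore ask how strong the impossibility is when the number of arms grows. As usual for many-armed bandits, we draw qualities independently from a prior.

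For priors with a polynomial upper tail and maximum $\theta^*<1$, we answer this question with the exact leading constant (Theorems 4.4 and 4.5). The unavoidable loss per round tends to zero, but only as $1/\ln\min\{K,T\}$. Once $m\ge1/(1-\theta^*)$, the leading constant does not depend on $m$, so further weakening the herding brings no first-order gain. The result also covers $\theta^*=1$ when $K\ge T$. For example, with unlimited arms and the uniform prior on $[0,1]$, the optimal regret is asymptotic to $T/(m\ln T)$. With unbiased feedback it is asymptotic to $\sqrt{2T}$ [1, 2]. Even a known gap between good and bad arms leaves the regret polynomial (Theorem 4.6).

The analysis is based on the *score*, the derivative of the log-likelihood of an arm's reviews. Fisher information is the variance of the score. With many arms, regret is governed by its upper tail: the loss per round is inversely proportional to the largest score that the learner can find.

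We then apply this method to users who give a general weight $w_n$ to their own experience. With finitely many arms, sublinear regret is possible exactly when $\sum w_n^2=\infty$. With unlimited arms, $\theta^*<1$ and non-increasing weights, we prove a different exact criterion (Theorem 5.3). It reads $\sum w_n=\infty$ when $nw_n$ is monotone. Among the weights $w_n\asymp n^{-\gamma}$, beta-herding ($\gamma=1$) is thus the strongest herding that a large catalog can overcome. For polynomial-tailed priors, Theorem 5.4 gives the optimal order of regret for every $\gamma\ge1/2$.

## 2 Related Work

**Bandits with biased feedback.** The closest work is [12], from which we take the feedback model. Xu et al. [14] study contextual bandits with a constant conformity weight. Faw et al. [6] study a bias that depends on the fraction of plays an arm has received. Shah et al. [10] let past rewards change which users arrive. These papers consider finitely many arms. We know of no earlier bounds for beta-herding as the number of arms grows.

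**Many-armed bandits.** Berry et al. [1] studied infinitely many Bernoulli arms and introduced strategies that abandon an arm at its first failure. Algorithm 1 is essentially their "learning" strategy with a much longer learning phase, and Theorem 4.6 uses their non-recalling run strategy. Our contribution is the analysis under herding and the matching lower bounds. With unbiased feedback, sharp constants appear in [2, 3], regret $\tilde O(T^{\max\{1/2,\beta/(\beta+1)\}})$ is achievable for polynomial-tailed priors [13], and a gap gives logarithmic regret [4].

**Social learning and selection.** Smith and Sørensen [11] showed that bounded and unbounded likelihood ratios lead to different outcomes in social learning. Our criterion uses the same distinction, applied to whole review sequences instead of private signals. El-Mhamdi and Hoang [5] show that the result of selecting on a static noisy proxy depends on the tail of the noise. In our problem the tail is generated by herding, and observing it costs time. Haddadan and Gao [8] infer top-ranked items despite herding in a model of pairwise comparisons.

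## 3 Problem Setting

There are $K\in\{2,3,\dots\}\cup\{\infty\}$ arms. Their qualities $\theta_k$ are independent draws from a prior $\mu$ on $[0,1]$, and $\theta^*$ is the largest point in the support of $\mu$. In round $t$ the learner plays an arm $I_t$. The user receives a hidden Bernoulli reward with mean $\theta_{I_t}$ and posts binary feedback. Most results assume the following.

**Assumption T.** For some $c_\mu,\beta>0$, we have $\mu([\theta^*-\epsilon,\theta^*])\sim c_\mu\epsilon^\beta$ as $\epsilon\downarrow0$.

### User feedback models

Suppose an arm has quality $\theta$ and $n$ earlier reviews, of which a fraction $\rho$ are positive. The next review is positive with probability

$$\mathsf{Feedback}(\theta,\rho,n)=w_n\theta+(1-w_n)\rho .$$

- **Beta-herding feedback model [12]:** $w_n=m/(m+n)$ for a fixed $m>0$.
- **Weighted-herding feedback model:** $w_0=1$ and $w_n\in(0,1]$ are arbitrary.

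We write $W_n=\sum_{i<n}w_i$. The *record* of an arm is the word $x\in\{0,1\}^n$ of its reviews so far, and $P_\theta(x)$ is its probability under quality $\theta$. For a single arm, $X^n$ denotes its first $n$ reviews, $S_n$ their sum, and $\rho_n=S_n/n$, with $\rho_0=0$.

### Regret notions

We use the regret of [12], averaged also over the qualities, together with a variant that competes with $\theta^*$:

$$R(T)=\mathbb E\sum_{t\le T}\big(\sup_k\theta_k-\theta_{I_t}\big),\qquad \bar R(T)=\mathbb E\sum_{t\le T}(\theta^*-\theta_{I_t}).$$

Let $R^*(K,T)$ be the infimum of $R(T)$ over all algorithms, including those that know $\mu$, the weights and $T$. For $K=\infty$ we have $R=\bar R$. For finite $K$, Assumption T gives

$$0\le\bar R(T)-R(T)\le T\int_0^1e^{-cK\epsilon^\beta}d\epsilon=O(TK^{-1/\beta}).\tag{1}$$

Throughout, $N=\min\{K,T\}$. The positive constants $c,C$ may change from line to line and never depend on $K$ or $T$.

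## 4 Bandits with Beta-Herding Feedback Model

We first relate the posterior quality of an arm to its score. We then derive the lower bound and an algorithm that attains it.

### 4.1 Stochastic process of feedback generation

Put $p_i=w_i\theta+(1-w_i)\rho_i$. For $\theta\in(0,1)$, the score of a record is

$$s_\theta(x)=\partial_\theta\ln P_\theta(x)=\sum_{i<n}\xi_i,\qquad 
\xi_i=\begin{cases}w_i/p_i,&x_{i+1}=1,\\-w_i/(1-p_i),&x_{i+1}=0.\end{cases}$$

Since $P_\theta(x)$ is a product of affine functions of $\theta$, it is log-concave, and the score is non-increasing in $\theta$. From $p_i\ge w_i\theta$ and $1-p_i\ge w_i(1-\theta)$ we get

$$-1/(1-\theta)\le\xi_i\le1/\theta.\tag{2}$$

For a run of positive reviews, $p_i=w_i\theta+1-w_i\ge\theta^{w_i}$. Hence

$$s_\theta(1^n)\ge W_n,\qquad P_\theta(1^n)\ge\theta^{W_n}.\tag{3}$$

The likelihood of the learner's history factorizes over the arms. Under any algorithm, an arm with record $x$ therefore has posterior proportional to $P_\theta(x)\mu(d\theta)$. Let $\operatorname{gap}(x)$ be the posterior mean of $\theta^*-\theta$. Then $\bar R(T)$ is the expected sum of the gaps of the arms played.

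We compare this posterior with the tilted prior $\mu_y(d\theta)\propto e^{y\theta}\mu(d\theta)$. Let $g(y)=\mathbb E_{\mu_y}[\theta^*-\theta]$. By Lemma A.1, $g(y)\to0$ as $y\to\infty$, and $g(y)\sim\beta/y$ under Assumption T.

**Lemma 4.1.** *For any prior and any weights:*

*(a) If $s_\theta(x)\ge y$ for all $\theta\in(0,\theta^*)$, then $\operatorname{gap}(x)\le g(y)$.*

*(b) If $0<u<\theta^*$ and $s_u(x)\le y$, then $\operatorname{gap}(x)\ge\mathbb E_{\mu_y}[\theta^*-\theta\mid\theta\ge u]$.*

The chance that an arm produces a large score within $n$ plays is

$$h_\theta(y,n)=P_\theta\big(\max_{i\le n}s_\theta(X^i)\ge y\big).$$

**Lemma 4.2.** *Suppose Assumption T holds, and let $0<\epsilon<\beta$. There are $A,y_0>0$ such that, for any weights, any algorithm and all $y\ge y_0$,*

$$\bar R(T)\ge(\beta-\epsilon)\frac Ty\Big(1-e^{2A}N\,h_{\theta^*-A/y}(y,T)\Big).$$

Under beta-herding, the score is controlled by the displayed odds. For a record with $S$ positive reviews out of $n$, put $r(x)=(S+1)/(n-S+1)$.

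**Lemma 4.3.** *Under beta-herding, for each $\kappa\in(0,1/2)$ there is a constant $C$ such that:*

*(a) $s_\theta(x)\le m\ln r(x)+C$ for all records $x$ and all $\theta\in[\kappa,1)$.*

*(b) $P_\theta(r(X^n)\ge r\text{ for some }n)\le Cr^{-m(1-\theta)}$ for all $r\ge1$ and $\theta\in[\kappa,1-\kappa]$.*

### 4.2 The lower bound

Lemma 4.3 places two limits on the score. In $T$ rounds the odds cannot exceed $T+1$. Among $N$ arms they are unlikely to be much larger than $N^{1/(m(1-\theta^*))}$. Accordingly, define

$$\Lambda=\min\Big\{m\ln T,\ \frac{\ln N}{1-\theta^*}\Big\},$$

where the second entry is $+\infty$ if $\theta^*=1$.

**Theorem 4.4.** *Fix $m>0$ and a prior satisfying Assumption T. If $\theta^*=1$, assume $K\ge T$. Under beta-herding, as $N\to\infty$,*

$$R^*(K,T)\ge(\beta-o(1))\,T/\Lambda .$$

*Proof Sketch.* With high probability, no arm that the learner can try reaches score $(1+\epsilon)\Lambda$. Lemma 4.2 then bounds the loss in every round. The full proofs for this section are in Appendix B. □

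### 4.3 Designing bandit algorithms

Runs of positive reviews are enough to reach score $(1-o(1))\Lambda$.

> **Algorithm 1: One-Strike**
>
> **Input:** $K,T$. Set $B=\lfloor T/\ln^2T\rfloor$.
>
> 1. For $k=1,2,\dots$, play arm $k$ until its first negative review. End this phase as soon as $B$ rounds have been used or no new arm remains.
> 2. Choose an arm with the most positive reviews and play it in all remaining rounds.

**Theorem 4.5.** *Under the assumptions of Theorem 4.4, One-Strike has regret at most $(\beta+o(1))T/\Lambda$. Hence*

$$R^*(K,T)\sim\beta T/\Lambda.$$

*Proof Sketch.* The first phase is likely to find a run of length $e^{(1-\epsilon)\Lambda/m}$. By (3), its score is at least $(1-\epsilon)\Lambda-O(1)$, and Lemma 4.1 applies. □

In particular, let $\theta^*<1$, fix $K$ and let $T\to\infty$. The lower and upper limits of $R^*(K,T)/T$ are then both asymptotic to $\beta(1-\theta^*)/\ln K$ as $K\to\infty$. This identifies the size of the linear regret in [12, Theorem 5.3] for large catalogs.

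### 4.4 Gap-dependent regret

With unbiased feedback, a gap below the best quality makes regret logarithmic. Under beta-herding it remains polynomial.

**Theorem 4.6.** *Let $K=\infty$, and let $\mu$ be supported on exactly two points $0<\theta_0<\theta_1<1$. Put*

$$\alpha=1-\frac{\theta_1-\theta_0}{\max\{1-\theta_0,\,1/m\}}.$$

*Under beta-herding, $R^*(\infty,T)=\Theta(T^\alpha)$ if $m(1-\theta_0)\neq1$. If $m(1-\theta_0)=1$, then $cT^\alpha\le R^*(\infty,T)\le CT^\alpha\ln T$ for $T\ge2$.*

## 5 Bandits with Weighted-Herding Feedback Model

We now ask which weights make sublinear regret impossible. The proofs are in Appendix C.

### 5.1 The range of the impossibility result

For comparison, we begin with a fixed set of arms. The argument follows Kakutani's dichotomy [9].

**Proposition 5.1.** *If $\sum w_n^2=\infty$, then for each finite $K$ an algorithm that knows the weights has regret $o(T)$, uniformly over all quality vectors. If $\sum w_n^2<\infty$ and $\theta\ne\theta'$ lie in $(0,1)$, then every two-armed algorithm has regret at least $cT$ on one of the instances $(\theta,\theta')$ and $(\theta',\theta)$.*

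With unlimited arms, the learner can screen for a rare record.

> **Algorithm 2: Score Screening**
>
> **Input:** the weights, $\theta^*$, a threshold $y>0$ and a trial length $n$.
>
> Play a new arm up to $n$ times. As soon as its score $s_{\theta^*}$ reaches $y$, keep it forever. If this does not happen, repeat with a new arm.

**Lemma 5.2.** *If $K=\infty$ and $0<\theta^*<1$, Score Screening satisfies*

$$R(T)\le\frac{2n}{\mu\big([(1-\frac1{2n})\theta^*,\theta^*]\big)\,h_{\theta^*}(y,n)}+Tg(y).$$

**Theorem 5.3.** *Let $K=\infty$, $\theta^*<1$ and $\mu((0,\theta^*))>0$. Suppose the weights are non-increasing, and put $b_j=\sup_{n\ge j}nw_n$. Then $R^*(\infty,T)=o(T)$ if $\sum_{j\ge1}b_j/j=\infty$, and $R^*(\infty,T)=\Theta(T)$ otherwise.*

If $nw_n$ is monotone for $n\ge1$, the criterion is $\sum w_n=\infty$. In general the supremum is needed.

**Example 1.** Let $n_k=2^{2^k}$ and $w_0=w_1=w_2=1$. For $k\ge1$, set $w_n=2^{-k}/n_k$ when $n_{k-1}<n\le n_k$. Then $\sum w_n<\infty$, so runs of positive reviews have bounded score. However, the $k$th block contributes at least $(\ln2)/2-2^{-k}$ to $\sum b_j/j$. Sublinear regret is therefore possible.

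### 5.2 Regret rates

**Theorem 5.4.** *Let $K=\infty$, and suppose Assumption T holds with $\theta^*<1$. If $w_n\asymp(n+1)^{-\gamma}$, then*

$$R^*(\infty,T)=\begin{cases}
O(T^{1-c})\text{ for some }c>0,&0\le\gamma<1/2,\\
\Theta\big(T/(\ln T)^{3/2}\big),&\gamma=1/2,\\
\Theta(T/\ln T),&1/2<\gamma\le1,\\
\Theta(T),&\gamma>1.
\end{cases}$$

*For $1/2<\gamma\le1$, One-Strike attains this order.*

*Proof Sketch.* Reviews are most informative when the rating is near $0$ or $1$. For $1/2<\gamma<1$, even the most extreme of $T$ arms accumulates only $O(\ln T)$ information, and its score is $O(\ln T)$. At $\gamma=1/2$, an initial run of order $\ln^2T$ positive reviews has probability $T^{-c}$ and holds the rating within $O(1/\ln T)$ of $1$. Such an arm accumulates information of order $\ln^2T$. Selecting for a further $\sqrt{\ln T}$ standard deviations gives a score of order $(\ln T)^{3/2}$. □

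## 6 Discussion on the Applications

Under beta-herding, a platform has an alternative to hiding reviews: it can draw on a growing catalog. Theorem 4.4 shows that this is expensive. For $\theta^*<1$, halving the loss per round requires, to first order, squaring whichever of $K$ and $T$ is the binding resource. This strengthens the case made in [12] for designing what users see.

The positive results depend on many arms being nearly optimal. They find a good arm without estimating the others, so they do not help in applications that require every arm to be assessed accurately. They also rely on rare records, and hence on the model being accurate at extreme ratings.

## 7 Conclusion and Future Work

For polynomial-tailed priors, the linear lower bound for beta-herding weakens to exactly $\beta T/\Lambda$ as the number of arms grows. The same analysis of the score gives a criterion for sublinear regret under general non-increasing weights. We leave open the leading constants in Theorem 5.4, its exact exponent for $\gamma<1/2$, and the regime in which $m$ grows with $T$.

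## A Useful Lemmas

Write $D=\theta^*-\theta$.

**Lemma A.1 (Laplace's method).** *For every prior, $g(y)\to0$ as $y\to\infty$. Under Assumption T, for each $A\in(0,\infty]$,*

$$y\,\mathbb E_{\mu_y}[D\mid D\le A/y]\to\beta_A:=\frac{\int_0^Az^\beta e^{-z}dz}{\int_0^Az^{\beta-1}e^{-z}dz},$$

*and $\beta_A\to\beta_\infty=\beta$ as $A\to\infty$. Moreover, if $\phi$ is continuous on $[0,1]$ and $\phi(\theta^*)>0$, then*

$$\int\phi\,e^{-yD}d\mu\sim\phi(\theta^*)c_\mu\Gamma(\beta+1)y^{-\beta}.$$

*Proof.* We have $\mu_y(D>2\epsilon)\le e^{-\epsilon y}/\mu(D\le\epsilon)$. So $\mu_y$ concentrates at $\theta^*$, which proves the first claim.

Under Assumption T, the functions $G_y(z)=y^\beta\mu(D\le z/y)/c_\mu$ converge to $z^\beta$ and are bounded by $Cz^\beta$. For $f(z)=e^{-z}$ and $f(z)=ze^{-z}$, integration by parts and dominated convergence give $\int_0^Af\,dG_y\to\int_0^Af\,d(z^\beta)$. Taking the ratio proves the second claim. The case $f=e^{-z}$, $A=\infty$, together with the concentration of $\mu_y$, proves the last. □

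**Lemma A.2 (Freedman [7]).** *Let $Z_n$ be a martingale with $Z_0=0$ and increments bounded in absolute value by $b$. Let $V_n$ be the sum of the conditional variances of its first $n$ increments. For $y,v>0$,*

$$\mathbb P(Z_n\ge y\text{ and }V_n\le v\text{ for some }n)\le\exp\Big(-\frac{y^2}{2(v+by)}\Big).$$

We also use Ville's inequality: a nonnegative supermartingale $Z_n$ reaches level $z$ with probability at most $\mathbb EZ_0/z$.

In the proofs, we generate in advance independent pairs consisting of a quality and an infinite review sequence. The $j$th arm that the learner tries receives the $j$th pair. This leaves the law of the interaction unchanged.

## B Proofs in Bandits with Beta-Herding Feedback Model

### B.1 Proof of Lemma 4.1

The posterior is $\mu_y$ reweighted by $f(\theta)=P_\theta(x)e^{-y\theta}$. By Chebyshev's association inequality, reweighting by a non-decreasing function cannot lower the mean of $\theta$, and reweighting by a non-increasing function cannot raise it.

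In (a), $f$ is non-decreasing on $[0,\theta^*]$, which proves the claim.

In (b), $f$ is non-increasing on $[u,\theta^*]$. So the posterior mean of $D$ conditional on $\theta\ge u$ is at least the stated quantity. On $\{\theta<u\}$ we have $D>\theta^*-u$, which also exceeds that quantity. □

### B.2 Proof of Lemma 4.2

Choose $A$ with $\beta_A>\beta-\epsilon$, and put $u=\theta^*-A/y$. For large $y$ we have $u\ge\theta^*/2$ and $y\ge1/u$. By Lemmas 4.1(b) and A.1, for large $y$ every record with $s_u\le y$ has gap at least $(\beta-\epsilon)/y$.

Let $x$ be a record at which $s_u$ first reaches $y$. By (2), $y\le s_u(x)\le y+1/u\le2y$. Log-concavity gives, for all $\theta\le\theta^*$,

$$P_\theta(x)\le P_u(x)e^{(\theta-u)s_u(x)}\le e^{2A}P_u(x).$$

Sum over such records of length at most $T$, and integrate over $\mu$. A new arm reaches score $y$ within $T$ reviews with probability at most $e^{2A}h_u(y,T)$.

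The learner tries at most $N$ arms. Thus, with probability at least $1-e^{2A}Nh_u(y,T)$, every arm played has gap at least $(\beta-\epsilon)/y$ in every round. Gaps are nonnegative, so the bound follows. □

### B.3 Proof of Lemma 4.3

Write $(z)_j=z(z+1)\cdots(z+j-1)$. Under beta-herding,

$$P_\theta(x)=\frac{(m\theta)_S\,(m(1-\theta))_{n-S}}{(m)_n},\qquad 
s_\theta(x)=\sum_{j<S}\frac m{m\theta+j}-\sum_{j<n-S}\frac m{m(1-\theta)+j}.\tag{4}$$

The first sum is at most $1/\kappa+m+m\ln(S+1)$. The second is at least $m\ln(1+(n-S)/m)\ge m\ln(n-S+1)-C$. This proves (a).

For (b), the process $Y_n=(m(1-\theta)+n-S_n)/(m+n)$ is a bounded martingale with the same limit as $1-\rho_n$. By the classical Pólya urn theorem [12, Lemma 5.1], the limit $Y_\infty$ has law $\mathrm{Beta}(m(1-\theta),m\theta)$. Its density gives $P_\theta(Y_\infty\le z)\le Cz^{m(1-\theta)}$ for all $z>0$, uniformly in $\theta\in[\kappa,1-\kappa]$.

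Let $\tau$ be the first time at which $r(X^n)\ge r$. On $\{\tau<\infty\}$ we have $Y_\tau\le C_m/r$, where $C_m=\max\{m,1/m\}$. By optional stopping and Markov's inequality, $Y_\infty\le2C_m/r$ then holds with conditional probability at least $1/2$. Therefore

$$P_\theta(\tau<\infty)\le2P_\theta(Y_\infty\le2C_m/r)\le Cr^{-m(1-\theta)}.\qquad\square$$

### B.4 Proof of Theorem 4.4

The assumptions imply $\Lambda\asymp\ln N$. Apply Lemma 4.2 with $y=(1+\epsilon)\Lambda$. For large $N$, the point $u=\theta^*-A/y$ lies in $[\theta^*/2,\theta^*)$.

If $\Lambda=m\ln T$, Lemma 4.3(a) bounds the score of every record of length at most $T$ by $m\ln(T+1)+C<y$. Thus $h_u(y,T)=0$.

Otherwise $\theta^*<1$ and $\Lambda=\ln N/(1-\theta^*)$. Reaching score $y$ requires odds of at least $e^{(y-C)/m}$, so Lemma 4.3(b) gives

$$h_u(y,T)\le Ce^{-(1-u)y}\le CN^{-1-\epsilon}.$$

In both cases $Nh_u(y,T)\to0$, and hence $\bar R(T)\ge(\beta-\epsilon-o(1))T/((1+\epsilon)\Lambda)$. By (1), $\bar R(T)-R(T)=o(T/\Lambda)$. Let $\epsilon\downarrow0$. □

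### B.5 Proof of Theorem 4.5

Let $q_j=\int P_\theta(1^j)\,d\mu$.

**Lemma B.1.** *For any weights and any $n\ge1$ with $q_n>0$, let $E_n$ be the event that One-Strike sees a run of $n$ positive reviews in its first phase. Then*

$$\mathbb P(E_n^c)\le e^{-Kq_n}+\frac{\sum_{j<n}q_j}{Bq_n}.\tag{5}$$

*On $E_n$, the arm has record $1^\ell$ or $1^\ell0$ when it is chosen, for some $\ell\ge n$.*

*Proof.* Run the first phase without limits on arms or time, until the first run of length $n$ is completed. The number of arms used is geometric with parameter $q_n$, so it exceeds $K$ with probability at most $e^{-Kq_n}$. Each trial takes $\sum_{j<n}q_j$ plays on average. By Wald's identity, the total time has mean $\sum_{j<n}q_j/q_n$. Markov's inequality gives (5). The last claim follows from the selection rule. □

*Finding a long run.* Put $a=m(1-\theta^*)$. By (4) and Stirling's formula, uniformly in $\theta\in(0,1]$,

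$$P_\theta(1^n)=(1+o(1))\frac{\Gamma(m)}{\Gamma(m\theta)}\,n^{-m(1-\theta)}.\tag{6}$$

The function $1/\Gamma(m\theta)$ extends continuously to $\theta=0$. Lemma A.1 with $y=m\ln n$ therefore gives $q_n\sim c\,n^{-a}(\ln n)^{-\beta}$.

Fix $\epsilon\in(0,1)$ and take $n=\lceil e^{(1-\epsilon)\Lambda/m}\rceil$. Then

$$n\le2T^{1-\epsilon},\qquad n^a\le CN^{1-\epsilon},\qquad W_n\ge(1-\epsilon)\Lambda-C.$$

It follows that $Kq_n\ge cN^\epsilon(\ln N)^{-\beta}$. The second term in (5) is at most

$$Cn^{\max\{1,a\}}(\ln n)^{\beta+1}/B\le CT^{-\epsilon}(\ln T)^{\beta+3}.$$

Thus $\mathbb P(E_n^c)=o(1/\Lambda)$. The regret is at most $B=o(T/\Lambda)$ plus $T$ times the expected gap of the chosen arm at the time it is chosen. It remains to bound this gap on $E_n$.

*Case $\theta^*<1$.* By (2) and (3), the chosen record has $s_{\theta^*}\ge W_n-1/(1-\theta^*)$. By Lemmas 4.1(a) and A.1, its gap is at most $(\beta+o(1))/((1-\epsilon)\Lambda)$.

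*Case $\theta^*=1$.* The same bound holds for a record $1^\ell$. For a record $1^\ell0$, the likelihood is proportional to $(1-\theta)P_\theta(1^\ell)$. The prior proportional to $(1-\theta)\mu(d\theta)$ satisfies Assumption T with exponent $\beta+1$. Applying Lemma 4.1(a) to this prior bounds the gap by $(\beta+1+o(1))/((1-\epsilon)\Lambda)$.

Now consider the first arm to complete a run of length $n$. Its first $B$ reviews are all positive with probability $q_B/q_n$, which tends to $(1-\epsilon)^\beta$. When this and $E_n$ both occur, that arm is chosen with a record of the form $1^\ell$. So the expected gap is at most

$$\frac{\beta+(\beta+1)\big(1-(1-\epsilon)^\beta\big)+o(1)}{(1-\epsilon)\Lambda}.$$

Let $\epsilon\downarrow0$ in both cases. □

### B.6 Proof of Theorem 4.6

Put $a_i=m(1-\theta_i)$ and $d=a_0-a_1>0$. Then $\alpha=1-d/\max\{1,a_0\}$.

*Lower bound.* Log-concavity and Lemma 4.3(a) give $P_{\theta_1}(x)/P_{\theta_0}(x)\le Cr(x)^d$. By Bayes' rule, for $r\ge1$,

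$$r(x)\le r\quad\Longrightarrow\quad\operatorname{gap}(x)\ge cr^{-d}.\tag{7}$$

Taking $r=T+1$ gives $R(T)\ge cT^{1-d}$, which settles the case $a_0\le1$.

For $a_0>1$, take $r=T^{1/a_0}$, and let $J$ be the number of arms tried. The first play of each arm has a fixed positive gap, so $R(T)\ge c\,\mathbb EJ$. Whether the $j$th arm is tried is independent of its review sequence. By Lemma 4.3(b), some tried arm reaches odds $r$ with probability at most $Cr^{-a_1}\mathbb EJ$.

If this bound exceeds $1/2$, then $R(T)\ge cr^{a_1}$. Otherwise (7) gives $R(T)\ge cTr^{-d}$. Both $r^{a_1}$ and $Tr^{-d}$ equal $T^\alpha$.

*Upper bound.* Drop each arm at its first negative review, but keep forever the first arm to complete a run of length $n$. By (6), $P_{\theta_i}(1^j)\asymp(j+1)^{-a_i}$. By Wald's identity, the expected number of plays of inferior arms before commitment is at most $Cn^{a_1}\sum_{j=1}^nj^{-a_0}$. The arm that is kept is inferior with probability at most $Cn^{-d}$. Hence

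$$R(T)\le Cn^{a_1}\sum_{j=1}^nj^{-a_0}+CTn^{-d}.$$

The choice $n=\lceil T^{1/\max\{1,a_0\}}\rceil$ gives the stated bounds. □

## C Proofs in Bandits with Weighted-Herding Feedback Model

Under $P_\theta$, the score $s_\theta(X^n)$ is a martingale. The conditional variance of $\xi_i$ is

$$v_i=\frac{w_i^2}{p_i}+\frac{w_i^2}{1-p_i}\le\frac{w_i}{\theta(1-\theta)}.\tag{8}$$

The following facts are immediate from the definitions:

$$p_i\ge\theta\rho_i,\qquad1-p_i\ge(1-\theta)(1-\rho_i),\qquad\frac{P_{\theta+\delta}(x)}{P_\theta(x)}=\prod_i(1+\delta\xi_i).\tag{9}$$

### C.1 Two estimates for a single arm

**Lemma C.1.** *Let $M\ge1$ satisfy $\sum_{i\ge M}w_i/(i+1)\le1/4$. For every $z>0$,*

$$P_\theta(\rho_n\le z\text{ for some }n\ge M\mid X^M)\le e^{Mz-S_M/4}.$$

*Moreover,*

$$P_\theta\Big(\rho_n\le\frac{\theta W_M}{10M}\text{ for some }n\ge M\Big)\le e^{-\theta W_M/10}.$$

*Both bounds also hold with $1-\rho_n$, $M-S_M$ and $(1-\theta)W_M$ in place of $\rho_n$, $S_M$ and $\theta W_M$.*

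*Proof.* For $i,n\ge M$, define

$$\epsilon_i=\frac{w_i}{i+1}+\frac M{2(i+1)^2},\qquad\lambda_n=M\Big(1-\sum_{i\ge n}\epsilon_i\Big)\in[M/4,M].$$

Put $t=\lambda_{n+1}/(n+1)$. Using $p_n\ge(1-w_n)\rho_n$ and $1-e^{-t}\ge t-t^2/2$, we obtain

$$\begin{aligned}
\mathbb E[e^{-\lambda_{n+1}\rho_{n+1}}\mid X^n]&=e^{-nt\rho_n}\big(1-p_n(1-e^{-t})\big)\\
&\le\exp\big(-\rho_n(\lambda_{n+1}-w_nt-t^2/2)\big)\le e^{-\lambda_n\rho_n}.
\end{aligned}$$

The last step uses $w_nt+t^2/2\le M\epsilon_n=\lambda_{n+1}-\lambda_n$. So $e^{-\lambda_n\rho_n}$ is a supermartingale. It is at most $e^{-S_M/4}$ at time $M$, and at least $e^{-Mz}$ whenever $\rho_n\le z$. Ville's inequality gives the first bound.

Since $p_i\ge\theta w_i$ and $1-e^{-1/4}\ge1/5$, we have $\mathbb Ee^{-S_M/4}\le e^{-\theta W_M/5}$. This gives the second bound. Exchanging positive and negative reviews gives the last claim. □

**Lemma C.2.** *Let $0<\delta\le\min\{\theta,1-\theta\}/2$, $0\le M<n$ and $v\ge64/\delta^2$. Let $Q$ be the law under which the first $M$ reviews are positive and later reviews are generated with quality $\theta+\delta$. Evaluate $\xi_i$ and $v_i$ at $\theta$. If $Q(\sum_{M\le i<n}v_i\ge v)\ge3/4$, then*

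$$h_\theta(\delta v/2,n)\ge\tfrac12\,\theta^{W_M}e^{-3\delta^2v}.$$

*Proof.* Let $\nu$ be the first $k$ with $\sum_{M\le i<k}v_i\ge v$, capped at $n$. Put $V=\sum_{M\le i<\nu}v_i$ and $\sigma=\sum_{M\le i<\nu}\xi_i$. By (8), $v_i\le1/\delta\le v$, so $V\le2v$.

Under $Q$, the increment $\xi_i$ has conditional mean $\delta v_i$. Its conditional second moment is at most $2v_i$, because $p_i+\delta w_i\le2p_i$. Hence $\sigma-\delta V$ has mean zero and variance at most $4v$. By Chebyshev's inequality, $|\sigma-\delta V|\le\delta v/2$ with probability at least $3/4$. Thus $\delta v/2\le\sigma\le3\delta v$ with $Q$-probability at least $1/2$.

Every stopped record $x$ in this event has $s_\theta(x)\ge\delta v/2$. By (3) and (9), it also satisfies

$$Q(x)\le\theta^{-W_M}e^{\delta\sigma}P_\theta(x)\le\theta^{-W_M}e^{3\delta^2v}P_\theta(x).$$

Summing over these records proves the lemma. □

### C.2 Proof of Proposition 5.1

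Suppose $\sum w_i^2=\infty$. The estimator

$$\hat\theta=\frac{\sum_{i<n}w_i\big(X_{i+1}-(1-w_i)\rho_i\big)}{\sum_{i<n}w_i^2}$$

has mean squared error at most $1/(4\sum_{i<n}w_i^2)$, by orthogonality of martingale increments. Play each arm $n=\lceil\sqrt T\rceil$ times, and then commit to the arm with the largest estimate. The regret is at most $Kn+T(K/\sum_{i<n}w_i^2)^{1/2}=o(T)$.

Suppose instead that $\sum w_i^2<\infty$. By Cauchy–Schwarz, Lemma C.1 applies for all large $M$. Take $M$ large and even, condition on $S_M=M/2$, and set $z=1/16$. This shows that, with positive $P_\theta$-probability, $\rho_n\in(1/16,15/16)$ for all $n\ge M$.

On this event $\sum v_i$ and $\sum\xi_i^2$ are finite, so the martingale $\sum\xi_i$ converges almost surely there. By (9), $P_{\theta'}(X^n)/P_\theta(X^n)$ then has a positive limit. The laws $P_\theta$ and $P_{\theta'}$ of the infinite review sequence are therefore not mutually singular.

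Consequently $P_\theta\otimes P_{\theta'}$ and $P_{\theta'}\otimes P_\theta$ have total variation distance $1-\eta$ for some $\eta>0$. In each round, the probabilities of playing the worse arm in the two instances sum to at least $\eta$. The two regrets thus sum to at least $\eta|\theta-\theta'|T$. □

### C.3 Proof of Lemma 5.2

Let $(1-\frac1{2n})\theta^*\le\theta\le\theta^*$, and let $x$ have length at most $n$. Replacing $\theta^*$ by $\theta$ multiplies the probability of each positive review by at least $\theta/\theta^*$. It does not decrease the probability of any negative review. Hence $P_\theta(x)\ge P_{\theta^*}(x)/2$.

A new arm therefore passes the screening with probability

$$p\ge\tfrac12\,\mu\big([(1-\tfrac1{2n})\theta^*,\theta^*]\big)\,h_{\theta^*}(y,n).$$

The expected number of rounds before commitment is at most $n/p$. By Lemma 4.1(a), the arm that is kept has gap at most $g(y)$ when it passes. □

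### C.4 Proof of Theorem 5.3

*Impossibility.* Fix $u\in(0,\theta^*)$. The first positive review adds at most $1/u$ to $s_u$. For $j\ge1$, the $(j+1)$st positive review follows some number $n\ge j$ of reviews, and then $\rho_n=j/n$. By (9), it adds at most $nw_n/(uj)\le b_j/(uj)$. Negative reviews lower the score. So, for arbitrary weights, every record of length at most $T$ satisfies

$$s_u(x)\le\frac1u\Big(1+\sum_{j=1}^T\frac{b_j}j\Big).\tag{10}$$

If the series converges, the score is bounded by a constant. Choose $u$ with $\mu([u,\theta^*))>0$. Lemma 4.1(b) then bounds every gap below by a positive constant, and regret is linear.

*Possibility.* Suppose the series diverges. It suffices to show that $\sup_xs_{\theta^*}(x)=\infty$. Indeed, every finite record has positive probability under $P_{\theta^*}$. Lemma 5.2 then gives $\limsup_TR^*(\infty,T)/T\le g(y)$ for every $y$, and $g(y)\to0$.

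If $\sum w_n=\infty$, the records $1^n$ suffice by (3). Otherwise, monotonicity of the weights gives $nw_n\to0$, so $b_1<\infty$. Let $k_j$ be the largest $n\ge j$ with $nw_n=b_j$. The sequence $k_j$ is non-decreasing. Put $n_j=\lceil k_{4j}/2\rceil+j$. These integers are strictly increasing and satisfy

$$3j\le n_j\le k_{4j},\qquad b_{4j}/2\le n_jw_{n_j}\le b_1.$$

Consider the record of length $n_J+1$ whose positive reviews are at positions $n_1+1,\dots,n_J+1$. Its rating never exceeds $1/3$, so $1-p_i\ge\min\{1-\theta^*,2/3\}$. The negative reviews therefore subtract at most $C\sum w_n<\infty$ from the score. The $j$th positive review adds at least

$$\frac{w_{n_j}}{w_{n_j}+j/n_j}\ge\frac{b_{4j}}{2(b_1+j)}.$$

Since $b_j$ is non-increasing and $\sum b_j/j=\infty$, these terms have infinite sum. Letting $J\to\infty$ gives unbounded scores. □

### C.5 Proof of Theorem 5.4

Put $L=\ln T$ and $\kappa=\min\{\theta^*/2,1-\theta^*\}$. The estimates in the lower bounds are uniform in $u\in[\theta^*/2,\theta^*]$.

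*Lower bounds for $\gamma\ge1$.* Here $b_j=O(j^{1-\gamma})$. For $\gamma>1$, the impossibility argument in C.4 gives linear regret, since it does not use monotonicity. For $\gamma=1$, (10) gives $h_u(CL,T)=0$ for large $C$. Lemma 4.2 then gives regret $\Omega(T/L)$.

*Lower bounds for $1/2\le\gamma<1$.* Let $M$ be the least integer with $W_M\ge30L/\kappa$. Then $M^{1-\gamma}\asymp W_M\asymp L$. For large $T$, Lemma C.1 shows that, with $P_u$-probability at least $1-2T^{-3}$,

$$\min\{\rho_i,1-\rho_i\}\ge cM^{-\gamma}\quad\text{for all }i\ge M.$$

On this event, (8) and (9) give

$$\sum_{i<T}v_i\le CW_M+CM^\gamma\sum_{M\le i<T}i^{-2\gamma}\le\begin{cases}CL,&\gamma>1/2,\\CL^2,&\gamma=1/2.\end{cases}$$

Take $y=C'L$ in the first case and $y=C'L^{3/2}$ in the second. For large $C'$, Lemma A.2 with $b=1/\kappa$ gives $h_u(y,T)\le3T^{-3}$. Lemma 4.2 gives regret $\Omega(T/y)$.

*Upper bound for $1/2<\gamma\le1$.* Let $n$ be the least integer with $W_n\ge\eta L$. By (3), $q_n\ge c(\theta^*/2)^{W_n}$. Also $W_j\ge c\ln j$ for all $j$. For a small fixed $\eta>0$ and large $T$, it follows that $n\le T^{1/4}$ and $q_n\ge cT^{-1/4}$.

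By Lemma B.1, One-Strike fails to find a run of length $n$ with probability $O(L^2/\sqrt T)$. When it succeeds, the chosen record has $s_{\theta^*}\ge\eta L-1/(1-\theta^*)$, and so has gap $O(1/L)$. The regret is $O(T/L)$.

*Upper bound for $\gamma=1/2$.* For large $\ell$, we apply Lemma C.2 with

$$\theta=\theta^*,\qquad M=\lceil\ell^2\rceil,\qquad n=\lceil e^\ell\rceil,\qquad\delta=\ell^{-1/2}.$$

Under $Q$, for $i\ge M$, the conditional mean increment of $1-\rho_i$ is at most $w_i/(i+1)$. Hence

$$1-\rho_i+\sum_{j\ge i}\frac{w_j}{j+1},\qquad i\ge M,$$

is a nonnegative supermartingale whose initial value is $O(1/\ell)$. By Ville's inequality, with probability at least $3/4$ we have $1-\rho_i\le C/\ell$ for all $i\ge M$. On this event $1-p_i\le w_i+1-\rho_i\le C/\ell$, and therefore

$$\sum_{M\le i<n}v_i\ge\frac\ell C\sum_{M\le i<n}w_i^2\ge c\ell^2=:v.$$

Since $W_M=O(\ell)$ and $\delta^2v=c\ell$, Lemma C.2 gives $h_{\theta^*}(c\ell^{3/2}/2,n)\ge e^{-C\ell}$. Lemma 5.2 and Assumption T now give

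$$R^*(\infty,T)\le Cn^{1+\beta}e^{C\ell}+CT\ell^{-3/2}.$$

Take $\ell=\eta L$, with $\eta>0$ small enough that the first term is $O(\sqrt T)$. The regret is then $O(T/L^{3/2})$.

*Upper bound for $\gamma<1/2$.* For large $n$, apply Lemma C.2 with $\theta=\theta^*$, $M=0$, $v=\sum_{i<n}w_i^2\asymp n^{1-2\gamma}$ and $\delta=8/\sqrt v$. Its hypothesis holds because $v_i\ge w_i^2$. Thus $h_{\theta^*}(4\sqrt v,n)\ge c$, and Lemma 5.2 gives

$$R^*(\infty,T)\le Cn^{1+\beta}+CTn^{\gamma-1/2}.$$

Taking $n=\lceil T^{1/(2+2\beta)}\rceil$ gives regret $O(T^{1-c})$. □
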